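# COVERING BY CYLINDERS WITH PLANAR BASES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over each of finitely many planes $E_i$ in real Euclidean $n$-space, erect an orthogonal cylinder whose base is a measurable set of upper density $p_i$. We show (1) if $\sum p_i\dim(E_i\cap W)<\frac14\dim W$ for every nonzero subspace $W$, then the uncovered set has lower density at least $\exp(-4\sum p_i)$, and (2) no larger absolute constant can replace $1/4$. We also show (3) if finitely many such cylinders with closed bases cover the unit ball, then the total area of the bases is at least $\{32\pi(n+1)\}^{-1/2}$, and it is at least $1/4$ when the area-weighted sum of the projections on the planes is a multiple of the identity.

*Key words and phrases:* Plank problem, cylinder covering, local lemma, hyperbolic polynomial, Monge–Ampère measure.

## 1. Introduction

By a *plane* we mean a 2-dimensional linear subspace of $R^n$. Let $E_1,\dots,E_N$ be planes, and let $P_i$ be the orthogonal projection on $E_i$. For a measurable set $A_i\subset E_i$, we call
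$$C_i=\{x\in R^n: P_ix\in A_i\}$$
the *cylinder* with *base* $A_i$. Let $U$ be the set of points lying in no $C_i$. We write $B$ for the unit ball, $\|M\|$ for the operator norm of a matrix, and $|A|$ for area or volume. The *upper density* $\bar d(A_i)$ is the upper limit, as $r\to\infty$, of the supremum of the fraction of a disk of radius $r$ occupied by $A_i$. The *lower density* $\underline d(U)$ is defined similarly, with balls, infimum and lower limit.

Frankl and Maehara (1990) obtain geometric existence theorems by estimating each bad event through the beta distribution and adding the probabilities. Such an argument ends when the sum reaches 1. For cylinders the sum may be allowed to reach a multiple of $n$, and the threshold can be found exactly.

THEOREM 1.1. *Let $\bar d(A_i)\le p_i$, and suppose that*
$$\sum_i p_i\dim(E_i\cap W)<\tfrac14\dim W\quad\text{for every subspace } W\ne\{O\}. \tag{1.1}$$
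*Then $\underline d(U)\ge\exp(-4\sum p_i)$. If $1/4$ is replaced by any larger constant, then for some $n$ the cylinders can cover $R^n$.*

Since $\dim(E_i\cap W)$ is at most the trace of $P_i$ on $W$, condition (1.1) holds whenever $\|\sum p_iP_i\|<1/4$. Periodic bases give a local lemma for linear forms.

COROLLARY 1.1. *Let $\xi$ be uniformly distributed on $R^n/Z^n$. For each $i$, let $u_i,v_i\in Z^n$ span $E_i$, and take an event of probability $p_i$ determined by $\langle u_i,\xi\rangle$ and $\langle v_i,\xi\rangle$ modulo 1. Under (1.1), the probability that no event occurs is at least $\exp(-4\sum p_i)$.*

For coordinate planes, this is a form of the independent transversal theorem of Wanless and Wood (2022), which Groenland *et al.* (2023) showed to be sharp. For general planes there need be no sparse dependency graph, so the usual proofs of the local lemma do not apply.

We also consider coverings of $B$. Planks covering $B$ have total width at least 2 (Bang (1951)). For *complex lines* $E_i$ in a complex Hilbert space, the bases have total area at least $\pi$; see Ball (2001) for centered disks and Glazyrin *et al.* (2024) for general bases. The real analogue is conjectured in Akopyan *et al.* (2019, Section 8), following Kadets (2004) and Bezdek and Litvak (2009). Planar bases are the borderline case. For 3-dimensional bases, $m$ mutually orthogonal cylinders of radius $m^{-1/2}$ cover the ball of $R^{3m}$, and their total base volume tends to zero.

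For $x$ uniform on the unit sphere, $|P_ix|^2$ has the distribution Beta$(1,(n-2)/2)$ (Frankl and Maehara (1990), Corollary 1.1). Hence, for $n\ge4$, the density of $P_ix$ is at most $(n-2)/(2\pi)$, and a covering satisfies $\sum|A_i|\ge 2\pi/(n-2)$. I know of no published bound of larger order for real planes.

THEOREM 1.2. *If the bases are closed and the cylinders cover $B$, then*
$$\Big\|\sum|A_i|P_i\Big\|\ge\frac1{2n}\qquad\text{and}\qquad\sum|A_i|\ge\{32\pi(n+1)\}^{-1/2}.$$
*In particular, $\sum|A_i|\ge1/4$ if $\sum|A_i|P_i$ is a multiple of $I$.*

Thus the conjecture holds up to an absolute factor for evenly distributed planes. For arbitrary planes, a bound independent of $n$ is not obtained here.

Theorem 1.1 is proved in Sections 2–5, and Theorem 1.2 in Sections 6 and 7.

## 2. A hyperbolic polynomial

Let $u_i,v_i$ be an orthonormal basis of $E_i$. For $S\subset\{1,\dots,N\}$, let $\theta_S$ be the $2|S|$-dimensional volume of the parallelepiped spanned by $u_i,v_i$ $(i\in S)$, with $\theta_\emptyset=1$. Put $E_S=\sum_{i\in S}E_i$ and $F_S=E_S^\perp$. Sums over $S$ run over the sets with $\theta_S>0$, and $y_S$ means $\prod_{i\in S}y_i$.

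For a symmetric matrix $X$, let $X_F$ be the restriction of its quadratic form to $F$. For $y\in R^N$, define
$$q(X,y)=\sum_S(-1)^{|S|}\theta_S^2\,y_S^2\det X_{F_S}.$$
This polynomial is homogeneous of degree $n$.

Let $D_w$ be differentiation in $X$ in the direction $ww^T$, and put $\Delta_i=D_{u_i}D_{v_i}$. We have
$$D_{w_1}\cdots D_{w_k}\det X=|w_1\wedge\cdots\wedge w_k|^2\det X_{\{w_1,\dots,w_k\}^\perp}.$$
Therefore $q=\prod(1-y_i^2\Delta_i)\det X$ and $\Delta_iq=-\partial q/\partial(y_i^2)$. Moreover $D_w^2q=0$, and $D_uD_vq=|u\wedge v|^2\Delta_iq$ for $u,v\in E_i$.

The next lemma uses the argument of Heilmann and Lieb (1972) and Lieb and Sokal (1981). Similar differential operators were applied to the determinant by Marcus *et al.* (2015).

LEMMA 2.1. *If $y$ is real and $Z$ is complex symmetric with positive definite imaginary part, then $q(Z,y)\ne0$.*

PROOF. The determinant has this property. We apply the factors $1-y_i^2\Delta_i$ one at a time. Suppose that the polynomial $f$ obtained so far has the property. Then
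$$f(Z+a(u_iu_i^T+v_iv_i^T))=f+a(D_{u_i}f+D_{v_i}f)+a^2\Delta_if$$
has no zero with $\operatorname{Im}a\ge0$. If $f=y_i^2\Delta_if$ at $Z$, this quadratic has two zeros with product $y_i^2>0$. Two numbers in the open lower half-plane cannot have a positive product. □

Thus the monic polynomial $t\mapsto q(X+tI,y)$ has only real zeros. By the theorem of Gårding (1959),
$$\Gamma=\{(X,y): q(X+tI,y)>0\text{ for all }t\ge0\}$$
is an open convex cone, $q^{1/n}$ is concave on its closure $\bar\Gamma$, and $q$ vanishes on its boundary. A pair belongs to $\bar\Gamma$ if and only if $q(X+tI,y)\ge t^n$ for all $t>0$.

For $X>0$, put $\delta_i(X)=\det (X^{-1})_{E_i}$.

LEMMA 2.2. *Let $(X,y)\in\bar\Gamma$.*

(1) *If $X'\ge X$ and $|y_i'|\le|y_i|$ for all $i$, then $(X',y')\in\bar\Gamma$ and $q(X',y')\ge q(X,y)$. Membership in $\Gamma$ is preserved as well.*

(2) *$0\le q(X,y)\le\det X$. If $X>0$, then $y_i^2\delta_i(X)\le1$.*

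(3) *If $(X,y)\in\Gamma$ and $D_wq\le2\langle w,X^{-1}w\rangle q$ for all $w$, then $\Delta_iq\le4\delta_i(X)q$.*

PROOF. (1) The polynomial is even in each $y_i$, and $y'$ is a convex combination of sign changes of $y$. Also $(X'-X,0)\in\bar\Gamma$. Now use the convexity of the cone and the concavity and homogeneity of $q^{1/n}$.

(2) Apply (1), replacing all coordinates of $y$, or all but the $i$-th, by zero. In the second case $q$ becomes $(1-y_i^2\delta_i(X))\det X$.

(3) Choose a basis $u,v$ of $E_i$ orthonormal for the form $X^{-1}$, so that $|u\wedge v|^2=1/\delta_i(X)$. By Lemma 2.1 and Hurwitz's theorem, $a\mapsto q(X+a(uu^T+vv^T),y)$ has no nonreal zero. Hence
$$4q\,D_uD_vq\le(D_uq+D_vq)^2\le16q^2. \qquad\square$$

## 3. Admissible convex functions

A *weight* is a map $y(x)=(y_i(P_ix))_{i\le N}$, where the $y_i$ are positive continuous functions on $E_i$ satisfying
$$\tfrac12\{y_i(z+h)+y_i(z-h)\}\ge(1-C|h|^2)\,y_i(z) \tag{3.1}$$
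for some constant $C$. A convex function $\psi$ on $R^n$ has a second order Taylor expansion almost everywhere, by Alexandrov's theorem. We call $\psi$ *admissible* for $y$ if $(\nabla^2\psi(x),y(x))\in\bar\Gamma$ almost everywhere.

The cone $\bar\Gamma$ is an intersection of half-spaces $\langle H,X\rangle+\langle c,y\rangle\ge0$, each with $H\ge0$. The singular part of the distributional Hessian of $\psi$ is positive semidefinite. So $\psi$ is admissible exactly when all these inequalities hold in the sense of distributions. Consequently, admissibility is preserved by locally uniform limits. It is also preserved by finite maxima, because the Hessians of two convex functions agree almost everywhere on the set where the functions agree.

Let $\psi^\delta$ denote convolution with a smooth even probability density supported in $\delta B$. If $\psi$ is admissible for $y$, then by (3.1), $\psi^\delta$ is admissible for $(1-C\delta^2)y$ when $\delta$ is small.

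The *Monge–Ampère measure* MA$(\psi)$ assigns to a Borel set the volume of the set of subgradients at its points. It has density $\det\nabla^2\psi$ when $\psi\in C^{1,1}$, and it is weakly continuous under locally uniform convergence (e.g., Gutiérrez (2001), Chapter 1). Weak convergence here refers to continuous test functions of compact support. Using the Monge–Ampère measures of restrictions to flats, define
$$\mu_y[\psi]=\sum_S(-1)^{|S|}\theta_S^2\int_{E_S}y_S(z)^2\,\mathrm{MA}(\psi|_{z+F_S})\,dz .$$
A flat consisting of one point is given mass 1. For $\psi\in C^{1,1}$, this measure has density $q(\nabla^2\psi,y)$.

LEMMA 3.1. *Let convex functions $\psi_k$ tend to $\psi$ locally uniformly. Let the weights $y_k$ be uniformly bounded, and suppose that $y_{k,i}^2\to y_i^2$ in the weak-star topology of $L^\infty(E_i)$. Then $\mu_{y_k}[\psi_k]\to\mu_y[\psi]$ weakly.*

PROOF. Fix $S$ and a test function $\chi$. The functions $z\mapsto\int\chi\,d\mathrm{MA}(\psi_k|_{z+F_S})$ converge pointwise. They are uniformly bounded and have a common compact support, so they converge in $L^1(E_S)$. Since $\theta_S>0$, the vectors $P_iz$ $(i\in S)$ form a coordinate system on $E_S$. Thus $y_{k,S}^2$ is a product of functions of separate variables, and it tends weak-star to $y_S^2$. □

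For bounded $y$, smoothing now shows that $\mu_y[\psi]\ge0$ for every admissible $\psi$.

The following envelope is modeled on those of Bedford and Taylor (1976) and Berman (2009) for the complex Monge–Ampère operator.

LEMMA 3.2. *Let $\phi$ be continuous, with $\phi(x+h)+\phi(x-h)-2\phi(x)\le C'|h|^2$. Suppose that $\psi_0\le\phi\le\psi_0+m$, where $m$ is a constant and $\psi_0$ is admissible for $(1+\varepsilon)y$ with $\varepsilon>0$. Then there is a largest function $\psi\le\phi$ admissible for $y$. It belongs to $C^{1,1}$, and $q(\nabla^2\psi,y)=0$ almost everywhere on $\{\psi<\phi\}$.*

We call $\psi$ the *envelope* of $\phi$.

PROOF. The supremum $\psi$ of all admissible minorants is an increasing limit of finite maxima. Hence it is admissible.

For small $h$, put $\tau=C|h|^2/\varepsilon$, and consider
$$(1-\tau)\frac{\psi(x+h)+\psi(x-h)}2+\tau\psi_0(x).$$
This function is admissible for $y$, because $(1-\tau)(1-C|h|^2)+\tau(1+\varepsilon)\ge1$. It is at most $\phi+C'|h|^2$, and hence at most $\psi+C'|h|^2$. As $\psi-\psi_0\le m$, the second differences of $\psi$ are uniformly $O(|h|^2)$. A convex function with this property is $C^{1,1}$.

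Suppose that $\psi(x_0)<\phi(x_0)$, that $\psi$ has the second order Taylor polynomial $T$ at $x_0$, and that $(\nabla^2\psi(x_0),y(x_0))\in\Gamma$. Put
$$Q(x)=T(x)-2\eta|x-x_0|^2+\eta r^2/2 .$$
Choose $\eta$ small, and then $r$ small. On $|x-x_0|\le2r$ we have $Q<\phi$ and $(\nabla^2Q,y(x))\in\Gamma$. On $r\le|x-x_0|\le2r$ we have $Q<\psi$. Replacing $\psi$ by $\max(\psi,Q)$ in this ball gives an admissible minorant which is larger at $x_0$, a contradiction. □

## 4. The density of the uncovered set

THEOREM 4.1. *Let $\bar d(A_i)\le p_i$, let $X>0$, and put $\bar y_i=\{p_i/\delta_i(X)\}^{1/2}$. If $(X,\bar y)\in\Gamma$, then*
$$\underline d(U)\ge q(X,\bar y)/\det X .$$

*Remark.* For $X=I$, this says that if $Z(s)=\sum_S(-s)^{|S|}\theta_S^2p_S$ is positive on $[0,1]$, then $\underline d(U)\ge Z(1)$. For coordinate planes, $Z$ is the matching polynomial, and the bound is that of Shearer (1985). The theorem is also related to the quasiconvexity of the truncated determinant proved by Šverák (1992).

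PROOF. Since $\Gamma$ is open, we may assume $\bar d(A_i)<p_i$. Take a sequence of balls realizing $\underline d(U)$, and map each to $B$ by a homothety. Denote the new bases by $A_{k,i}$ and the new uncovered set by $U_k$.

Along a subsequence, the indicator of $A_{k,i}$ tends weak-star to a function $g_i\le\bar d(A_i)$. The function $1_{A_{k,i}}+p_i-g_i$ tends weak-star to $p_i$. For a fixed $\eta>0$, it is at least $\eta$ everywhere and at least $1+\eta$ on $A_{k,i}$. Smooth it so that its change in $L^1$ on the disk of radius $k$ is at most $1/k$, and call the result $\delta_i(X)y_{k,i}^2$. Then the $y_k$ are uniformly bounded weights, $y_{k,i}^2\to\bar y_i^2$ weak-star, and

(4.1) $\quad\delta_i(X)y_{k,i}^2>1$ on $A_{k,i}\cap B$, apart from a set of area $o(1)$.

Let $\phi(x)=\gamma(\langle x,Xx\rangle/2)$. Here $\gamma$ is smooth and convex, $\gamma(t)=t$ for $t\le\|X\|$, and $\gamma(t)=\Lambda t-m$ for large $t$. Then $\nabla^2\phi\ge X$, with equality on $B$. If $\Lambda$ is large, $\psi_0=\Lambda\langle x,Xx\rangle/2-m$ is admissible for every $2y_k$. We have $\psi_0\le\phi$, with equality outside a compact set.

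Let $\psi_k$ be the envelope of $\phi$ for $y_k$. Along a subsequence, $\psi_k$ tends uniformly to a convex function $\psi$. The function $w=\phi-\psi\ge0$ has compact support. By Lemmas 3.1 and 3.2,
$$\int w\,d\mu_{\bar y}[\psi]=0. \tag{4.2}$$

First we show that $\psi$ is admissible for the constant weight $\bar y$. For $t>0$, the measure $\mu_{y_k}[\psi_k+t|x|^2/2]$ is at least $t^n$ times Lebesgue measure. By Lemma 3.1, so is $\mu_{\bar y}[\psi+t|x|^2/2]$. Let $\psi$ have Hessian $H$ at $x_0$. The last inequality persists when $\psi$ is replaced by
$$r^{-2}\{\psi(x_0+rx)-\psi(x_0)-r\langle\nabla\psi(x_0),x\rangle\}.$$
Letting $r\to0$, we get $q(H+tI,\bar y)\ge t^n$. Hence $(H,\bar y)\in\bar\Gamma$.

Next we show that $w=0$. For $0\le s\le1$, the smooth function $\psi^\delta+sw^\delta$ is admissible for $\bar y$. Let $N_s(x)$ be the gradient of $q(\cdot,\bar y)$ at its Hessian. Lemma 2.2(1) gives $N_s\ge0$. Moreover, $N_s$ is a linear combination, with constant coefficients, of the cofactor matrices of the partial Hessians along the spaces $F_S$. Its rows therefore have zero divergence. Integration by parts gives
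$$\int w^\delta\{q(\nabla^2\phi^\delta,\bar y)-q(\nabla^2\psi^\delta,\bar y)\}\,dx=-\int_0^1\!\!\int\langle N_s\nabla w^\delta,\nabla w^\delta\rangle\,dx\,ds\le0 .$$
Since $\nabla^2\phi^\delta\ge X$, we obtain
$$q(X,\bar y)\int w^\delta dx\le\int w^\delta\,d\mu_{\bar y}[\psi^\delta].$$
As $\delta\to0$, the right side tends to zero by (4.2). Thus $\psi=\phi$, and Lemma 3.1 yields
$$\liminf\mu_{y_k}[\psi_k](B)\ge q(X,\bar y)|B| .$$

Inside $B$, the measure $\mu_{y_k}[\psi_k]$ is carried by $\{\psi_k=\phi\}$. Almost everywhere on this set, $\nabla^2\psi_k=X$ and $(X,y_k(x))\in\bar\Gamma$. By Lemma 2.2(2), the density there is at most $\det X$, and $\delta_i(X)y_{k,i}^2\le1$ for all $i$. By (4.1), this set lies in $U_k$, apart from a set of volume $o(1)$. Hence
$$\mu_{y_k}[\psi_k](B)\le|U_k\cap B|\det X+o(1). \qquad\square$$

## 5. The constant 1/4

It remains to choose $X$. We first need a standard estimate from the theory of the Brascamp–Lieb inequality (cf. Bennett *et al.* (2008)).

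LEMMA 5.1. *Suppose $\sum p_i\dim(E_i\cap W)\le c\dim W$ for all $W$. Then there is a constant $C$ such that*
$$-\sum p_i\log\delta_i(X)\le c\log\det X+C\qquad\text{for all }X\ge I .$$

PROOF. Otherwise, take a sequence of matrices along which the difference tends to infinity. Denote their eigenvalues by $\lambda_1\ge\dots\ge\lambda_n\ge\lambda_{n+1}:=1$. We may assume that their orthonormal eigenbases converge to $e_1,\dots,e_n$. Put $W_j=\mathrm{span}(e_1,\dots,e_j)$.

Let $j_1<j_2$ be the indices at which $\dim(E_i\cap W_j)$ increases. Then the minor of $(u_i,v_i)$ in the coordinates $j_1,j_2$ is nonzero. By the Cauchy–Binet formula, $\delta_i(X)\lambda_{j_1}\lambda_{j_2}$ is bounded away from zero along the sequence. Thus
$$-\log\delta_i(X)\le\sum_j\dim(E_i\cap W_j)\log(\lambda_j/\lambda_{j+1})+O(1).$$
Multiply by $p_i$ and add. Since $\sum_j j\log(\lambda_j/\lambda_{j+1})=\log\det X$, we have a contradiction. □

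PROOF OF THEOREM 1.1. The dimensions in (1.1) take finitely many values. So we may assume that all $p_i>0$, and Lemma 5.1 applies with some $c<1/4$. Consider
$$G(X,y)=\log q(X,y)-2\log\det X+4\sum p_i\log y_i^2$$
on the part of $\Gamma$ where $X\ge I$ and all $y_i>0$. By Lemmas 2.2(2) and 5.1,
$$G\le-(1-4c)\log\det X+4C .$$
On a set where $G$ is bounded below, $X$ and $y$ are therefore bounded, and then $q$ and the $y_i$ are bounded away from zero. Hence $G$ attains its maximum at some $(X,y)$.

Varying $X$ in the direction $ww^T$, and varying $y_i^2$, we get
$$D_wq\le2\langle w,X^{-1}w\rangle q,\qquad y_i^2\Delta_iq=4p_iq . \tag{5.1}$$
Lemma 2.2(3) now gives $y_i^2\ge p_i/\delta_i(X)=\bar y_i^2$. So $(X,\bar y)\in\Gamma$.

Since $q$ is affine along $ww^T$, the first condition in (5.1) is equivalent to
$$(X-ww^T,y)\in\Gamma\quad\text{whenever}\quad\langle w,X^{-1}w\rangle<1/2 .$$
By Lemma 2.2(1), it remains true with $s^{1/2}\bar y$ in place of $y$, for $0\le s\le1$. Using Lemma 2.2(3) again,
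$$\frac d{ds}\log q(X,s^{1/2}\bar y)=-\sum\bar y_i^2\,\frac{\Delta_iq}{q}\ge-4\sum p_i .$$
Thus $q(X,\bar y)\ge\exp(-4\sum p_i)\det X$, and Theorem 4.1 gives the first assertion.

For the second we use a tree, as in Shearer (1985) and Groenland *et al.* (2023). Fix $c>1/4$. Put $g_0=1$ and $g_j=\max(0,1-c/g_{j-1})$. While positive, this sequence decreases by at least $c-1/4$ at each step, so it reaches $g_h=0$.

Index the coordinates by the vertices of the complete $m$-ary tree of height $h$, and read them modulo 1. Call a vertex $v$ of height $j$ *good* if $x_v\in[0,g_j)$. For $j\ge1$, divide $[g_j,1)$ into $m$ equal intervals $J_{vw}$, one for each child $w$, and take the cylinders
$$\{x: x_v\in J_{vw},\ w\text{ is good}\}.$$
Each base has density $(1-g_j)g_{j-1}/m\le c/m$. Hence $\|\sum p_iP_i\|\le c(1+1/m)$, which can be made arbitrarily close to $1/4$.

The root is never good, and the leaves are always good. Start at the root and, as long as the current vertex $v$ is not good, pass to the child $w$ with $x_v\in J_{vw}$. The last step exhibits a cylinder containing $x$. □

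COROLLARY 5.1. *Among the finite coverings of $R^n$ by cylinders for which $\sum\bar d(A_i)P_i$ is a multiple of $I$, the infimum of $\sum\bar d(A_i)$ is at least $n/8$, and it is $(1/8+o(1))n$ as $n\to\infty$.*

PROOF. The multiple is at least $1/4$, and taking traces gives the lower bound.

Conversely, place a fixed tree covering with $\|\sum p_iP_i\|\le\lambda<1$ in $R^n$. For large $n$, no entry of the nonnegative diagonal matrix $\lambda I-\sum p_iP_i$ exceeds half its trace. This matrix is therefore a nonnegative combination of projections on coordinate planes. Add cylinders with the corresponding densities, and take $\lambda$ close to $1/4$. □

## 6. A volume of convex sets

In this section and the next, the bases are compact. Take
$$y_i(z)=\chi_i(z)+\varepsilon(1+|z|^2)^{-1},$$
where $\chi_i\ge0$ is smooth, has compact support, and equals 1 on $A_i$. This is a weight, $y_i>1$ on $A_i$, and $a_i:=\int y_i^2$ can be made arbitrarily close to $|A_i|$. Write $\mu_s$ for $\mu_{s^{1/2}y}$.

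The *slope set* of a Lipschitz convex function $\psi$ is the closure $K$ of the set of its subgradients. It is convex, with support function $h_K(v)=\lim_{t\to\infty}\psi(x+tv)/t$. Hence slope sets add when functions are added, and the restriction of $\psi$ to $z+F$ has as its slope set the projection $K|F$. The map $z\mapsto(P_iz)_{i\in S}$ has Jacobian $\theta_S$ on $E_S$. So the total mass of $\mu_s[\psi]$ is
$$V_s(K)=\sum_S(-s)^{|S|}\theta_S\,a_S\,\mathrm{vol}(K|F_S).$$

Let $\mathcal K_s$ be the closure, in the Hausdorff metric, of the family of slope sets of Lipschitz functions admissible for $s^{1/2}y$. It is closed under adding compact convex sets. Smoothing and Lemma 2.2 show that such an addition does not decrease $V_s$, and that $0\le V_s(K)\le|K|$ on $\mathcal K_s$.

The function $\beta_i(x)=(1+|P_ix|^2)^{1/2}$ has slope set $B_i=B\cap E_i$. Its Hessian determinant on $E_i$ is $(1+|z|^2)^{-2}$. Thus a large multiple of $\sum\beta_i$ is admissible for $y$, and $\mathcal K_1$ is not empty.

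Integrate $q(\nabla^2\psi+t\nabla^2\beta_i,s^{1/2}y)$ for a smooth convex $\psi$ with slope set $K$. The coefficient of $t^2$ in the integrand is $(1+|P_ix|^2)^{-2}\Delta_iq$, and $(1+|z|^2)^{-2}$ has integral $\pi$ over $E_i$. We obtain, for $t\ge0$,
$$V_s(K+tB_i)=V_s(K)+t\,\ell_i+\pi t^2w_i,\qquad \frac{\partial V_s(K)}{\partial s}=-\sum a_iw_i, \tag{6.1}$$
where $\ell_i$ and $w_i$ depend continuously on $s$ and $K$.

The next proof concentrates all the mass at one point, an idea of Demailly (1993).

LEMMA 6.1. *If $K\in\mathcal K_s$ and $V_s(K)>0$, then $2\pi V_s(K)w_i\le\ell_i^2$.*

PROOF. By (6.1), it suffices to prove that $V_s^{1/n}$ is concave between sets of $\mathcal K_s$ at which it is positive. By smoothing, continuity and a slight decrease of $s$, we may assume that each set $K$ considered is the slope set of a smooth $\psi$ with bounded Hessian, admissible for $(1+\varepsilon')s^{1/2}y$ with $\varepsilon'>0$. Normalize $\psi(O)=0$, so that $\psi\le h_K\le h_K^\delta$.

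Let $\psi_\delta$ be the envelope of $\min(h_K^\delta,\psi+1/\delta)$ for $s^{1/2}y$. Its measure has total mass $V_s(K)$. By Lemmas 3.2 and 2.2(2),
$$\mu_s[\psi_\delta]\le\mathrm{MA}(h_K^\delta)+1_{\{\psi+1/\delta\le h_K^\delta\}}\,\mu_s[\psi].$$
As $\delta\to0$, the first measure on the right concentrates at $O$, and the mass of the second tends to zero.

A subsequence of $\psi_\delta$ converges to an admissible $\psi'$ with $\psi\le\psi'\le h_K$. This function has slope set $K$, and $\mu_s[\psi'](\{O\})=V_s(K)$. Only the term $S=\emptyset$ can give mass to a point. Hence the set of subgradients of $\psi'$ at $O$ has volume $V_s(K)$.

Do this for two sets $K_0,K_1$. The function $(1-t)\psi_0'+t\psi_1'$ is admissible and has slope set $(1-t)K_0+tK_1$. Its total mass is at least its mass at $O$. The Brunn–Minkowski inequality for the two sets of subgradients at $O$ now gives the concavity. □

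The next lemma is an analogue of the Morse inequality of Witt Nyström (2019).

LEMMA 6.2. *Let $K\in\mathcal K_s$, $s'>s>0$ and $\lambda=s'/s$. If*
$$v:=V_s(K)-V_s(\lambda K)+V_{s'}(\lambda K)>0,$$
*then some $K'\in\mathcal K_{s'}$ satisfies $K'\subset K$ and $V_{s'}(K')\ge v$.*

PROOF. By compactness, it suffices to obtain $V_{s'}(K')\ge v-\eta$ for each small $\eta>0$. Keep $\lambda$ fixed and decrease $s$ slightly, retaining $\lambda^2s>s'$. We may then assume that $K$ is the slope set of a smooth $\psi$ with bounded Hessian, admissible for $s^{1/2}y$. After subtracting an affine function, $\psi\ge0$.

Let $\gamma$ be smooth and convex, with $\gamma(\tau)=\tau$ for $\tau\le0$ and $\gamma'(\tau)=\lambda$ for $\tau\ge1$. Put $\phi_t=t+\gamma(\psi-t)$. Its Hessian is bounded and at least $\nabla^2\psi$, and $\phi_t-\lambda\psi$ is bounded. Since $\lambda^2s>s'$, Lemma 3.2 gives an envelope $\psi_t$ of $\phi_t$ for $s'^{1/2}y$. Both $\psi_t$ and $\phi_t$ have slope set $\lambda K$.

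By Lemmas 3.2 and 2.2(1), the measure $\mu_s[\phi_t]-\mu_{s'}[\psi_t]$ is nonnegative. Its total mass is $V_s(\lambda K)-V_{s'}(\lambda K)$. Choose a closed ball $B'$ with $\mu_s[\psi](B')\ge V_s(K)-\eta$. For large $t$ we have $\phi_t=\psi$ near $B'$, so
$$\mu_{s'}[\psi_t](B')\ge v-\eta>0 .$$

In particular, $\psi_t=\psi$ somewhere in $B'$. The $\psi_t$ are uniformly Lipschitz, so a subsequence converges as $t\to\infty$. The limit $\psi'\le\psi$ is admissible for $s'^{1/2}y$, and $\mu_{s'}[\psi'](B')\ge v-\eta$. Take its slope set as $K'$. □

LEMMA 6.3. *Let $c\ge0$ be a continuous, translation invariant function of compact convex sets, nondecreasing under inclusion, such that $|K|e^{-c(K)}\to0$ as $\operatorname{diam}K\to\infty$. Put*
$$g(s)=\max_{K\in\mathcal K_s}V_s(K)e^{-c(K)},\qquad g_0=\max_K|K|e^{-c(K)} .$$
*Suppose that $\sum a_iw_i\le\beta V_s(K)$ at every maximizer with $0<s\le1$ and $g(s)>0$. Then $g(1)\ge e^{-\beta}g_0$.*

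PROOF. If $K_0$ attains $g_0$ and $K_1\in\mathcal K_1$, then $K_0+s^{1/2}K_1\in\mathcal K_s$. Hence $\liminf_{s\to0}g(s)\ge g_0$.

As long as $s$ and $g(s)$ stay above fixed positive numbers, the maximizers have bounded diameter. Lemma 6.2 and (6.1) then give, uniformly for $s'>s$ close to $s$,
$$g(s')\ge\{1-\beta(s'-s)\}g(s)-O((s'-s)^2).$$
Iterating over finer and finer partitions of $[s_0,1]$, we get $g(1)\ge e^{-\beta}g(s_0)$. Let $s_0\to0$. □

## 7. Covering a ball

PROOF OF THEOREM 1.2. Replacing $A_i$ by $A_i\cap B$, we may use the notation of Section 6. Let $R(K)$ be the circumradius of $K$. We claim that
$$R(K)\ge1\qquad\text{for all }K\in\mathcal K_1 . \tag{7.1}$$
Otherwise, after subtracting a linear function and smoothing, we have a smooth $\psi$ with $\sup|\nabla\psi|<1$, admissible for a weight $y'$ with $y_i'>1$ on $A_i$. At a maximum point of $\psi(x)-|x|^2/2$, we have $x=\nabla\psi(x)\in B$ and $\nabla^2\psi\le I$. Thus $(I,y'(x))\in\bar\Gamma$, and $y_i'(P_ix)\le1$ for all $i$ by Lemma 2.2(2). So $x$ is uncovered, a contradiction.

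For the first inequality, put $\Lambda=\|\sum a_iP_i\|$, $\kappa=(2\pi n/\Lambda)^{1/2}$ and $c(K)=\kappa R(K)$. Let $K$ be a maximizer in Lemma 6.3, and write $V=V_s(K)$. The numbers $\ell_i$ are nonnegative. The set $L=\sum a_i\ell_iB_i$ has support function $\sum a_i\ell_i|P_iu|$, so the Cauchy–Schwarz inequality gives
$$R(L)^2\le\Lambda\sum a_i\ell_i^2 .$$
By the linearity of mixed volumes, the derivative of $V_s(K+tL)$ at $t=0$ is $\sum a_i\ell_i^2$. By maximality it is at most $\kappa R(L)V$. Hence $\sum a_i\ell_i^2\le\kappa^2\Lambda V^2$, and Lemma 6.1 gives $\sum a_iw_i\le nV$.

Here $g_0=|B|(n/e\kappa)^n$. By Lemma 6.3, some $K\in\mathcal K_1$ satisfies
$$|B|\,R(K)^ne^{-\kappa R(K)}\ge e^{-n}g_0 .$$
With $\xi=\kappa R(K)/n$, this reads $\xi e^{-\xi}\ge e^{-2}$, so that $\xi<3.2$. By (7.1),
$$1\le R(K)^2=\xi^2n\Lambda/(2\pi)<2n\Lambda .$$

For the second inequality, let $b(L)$ be the expectation of $h_L$ at a standard normal vector. This function is additive, and
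$$b(B_i)=(\pi/2)^{1/2},\qquad b(B)\ge n(n+1)^{-1/2},\qquad \operatorname{diam}L\le(2\pi)^{1/2}b(L).$$
Put $\kappa=4(n+1)^{1/2}$ and
$$c(K)=\kappa\inf\{b(L): L\text{ is compact and convex},\ K\subset\tfrac12B+L\}.$$
Urysohn's inequality $|K|\le|B|\{b(K)/b(B)\}^n$ (e.g., Schneider (2014)) gives $|K|\le|\tfrac12B|\,e^{c(K)/2}$. Thus $c$ satisfies the conditions of Lemma 6.3, and $g_0=|\tfrac12B|$.

At a maximizer, $0\le\ell_i\le\kappa(\pi/2)^{1/2}V$. So $w_i\le\kappa^2V/4$ by Lemma 6.1, and we may take $\beta=\kappa^2\sum a_i/4$. Lemma 6.3 gives $K\in\mathcal K_1$ with $c(K)\le2\beta$. By (7.1),
$$1\le R(K)\le\tfrac12+(2\pi)^{1/2}c(K)/\kappa\le\tfrac12+2\{2\pi(n+1)\}^{1/2}\sum a_i .$$

Letting $a_i\to|A_i|$, we obtain both inequalities. The last assertion follows from the first by taking traces. □

Frankl and Maehara (1990, Section 4) find a direction nearly perpendicular to $N$ given lines. Taking centered disks as bases in Theorem 1.2, and using compactness, we get a result in the opposite direction for planes.

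COROLLARY 7.1. *If $\sum P_i$ is a multiple of $I$, then there is a line through $O$ whose angles $\alpha_i$ with the planes $E_i$ all satisfy*
$$\cos^2\alpha_i\ge1/(4\pi N).$$

*Remark.* Adding the beta probabilities for a random line gives only a bound of order $1/(nN)$. The order $1/N$ is best possible, as $N$ mutually perpendicular planes in $R^{2N}$ show.
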